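# Optimal Subgroup Regression without Margin Conditions

Claude

*Autonomous unpublished manuscript*

*Abstract:* A subgroup regression model divides a population into $G$ groups according to auxiliary predictors and gives each group its own coefficient vector. It is commonly fitted by estimating individual coefficient vectors and then clustering them. This incurs a loss of first order in the initial estimation error. Existing corrections assume a fixed dimension and a margin condition, which limits the number of subjects near the subgroup boundaries. We show that neither assumption is needed. For a smooth, strongly convex risk and any pilot estimate with error $\rho$, a penalized estimator comes within $O(\rho^2+n^{-1/2}\log^{3/2}n)$ of the risk of the best $G$-group model. The constant depends neither on the dimensions nor on the law of the auxiliary predictors, and the best model need not be unique. We prove a lower bound of order $\rho^2+n^{-1/2}$. When the $G$th group lowers the risk by a fixed amount, we attain this bound in every dimension, and obtain root-$n$ confidence intervals for the optimal risk if $\rho=o(n^{-1/4})$. For bilinear regression with $d_0$ nonzero coefficients, the distribution-free minimax rate is $n^{-1/2}+(d_0/n)^{2/3}$ up to logarithms.

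*Key words and phrases:* Causal $K$-means; Dimension-free bounds; Margin condition; Minimax regret; Subgroup analysis.

## 1. Introduction

The association between a response and its predictors often varies from subject to subject. A report that names a few subgroups, with one regression model for each, is easier to use than a separate model for every subject. Such a report is usually an approximation, because the individual coefficients may vary continuously. The statistical problem is to find the best approximation from data.

Our starting point is the proposal of Jiang et al. (2023), developed for a study of brain activation and cognition in children. They let the coefficient vector of the primary predictors $X\in\mathbb R^p$ be $\alpha(Z)=\Theta_0Z$, where $Z\in\mathbb R^q$ contains auxiliary predictors. They define the subgroups as the $K$-means cells of $\alpha(Z)$, and estimate them by clustering $\widehat\Theta Z_i$. Assuming a unique optimum and a regular density, they bound the error of the centers by roughly the square root of the error in $\widehat\Theta$. This raises the question of how much an imperfect first stage must cost.

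Three bodies of work bear on this question. The first assumes that distinct groups exist, and finds them by mixture models, change planes or fusion penalties (Shen and He, 2015; Fan et al., 2017; Ma and Huang, 2017). The second studies $K$-means for directly observed vectors, where the excess risk is $O(n^{-1/2})$ in any dimension and smaller under further conditions (Pollard, 1982; Biau et al., 2008; Levrard, 2015). The third, which is closest to our work, clusters estimated conditional effects. Kim et al. (2026) obtained a first-order bound for the plug-in method and a second-order bias correction, in fixed dimension and under a margin condition at the optimal centers. Ohnishi and Li (2026) developed inference across numbers of groups under a margin condition that holds uniformly over hyperplanes.

Margin conditions are familiar from classification and treatment assignment, where second-order bounds fail without them (Audibert and Tsybakov, 2007; Luedtke and van der Laan, 2016). In this article, we show that subgroup regression behaves differently. The first-stage error enters at second order for every law of $Z$, and the dimensions enter only through that error. The result covers $K$-means, linear regression with a design that depends on $Z$, and logistic regression. It requires no density, no uniqueness, and no lower bound on the sizes or separation of the groups. We also show that the rate cannot be improved beyond a logarithm.

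The proof combines two facts. First, a model with many subjects near a boundary can be improved by reassigning them and moving a center, so every nearly optimal model satisfies a margin inequality. For exact $K$-means optima, Graf and Luschgy (2000, Theorem 4.2) showed that the boundaries have no mass, and Levrard (2018, Section 2.2) gave a quantitative necessary condition. Our Theorem 1 extends that observation to approximate optima and general losses. Second, the scores that determine membership can be described to precision $s$ with $O(s^{-1}\log n)$ bits in any dimension. This uses Maurey's sampling argument, applied to cluster centers by Inaba et al. (1994), and the Gaussian proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991, Section 3.3). A score error $s$ contributes variance $O(s)$ by the first fact, which offsets the description length in the second.

Section 2 defines the problem and the penalized estimator. Section 3 gives a faster procedure for the case where every group is useful. Section 4 states the results, and Section 5 discusses their limits. All proofs are in the Appendix.

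## 2. Model and Penalized Formulation

### 2.1 Model

Let $O$ be an observation that includes $Z$, and let $P$ be its law. Write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^p$, $Pf$ for an expectation, and $\|f\|_k=(P\|f\|^k)^{1/k}$.

A coefficient vector $a\in\mathbb R^p$ incurs a loss $\ell(a;O)$, normalized so that $\ell(0;O)=0$. Its conditional risk is $r(a,z)=\mathbb E\{\ell(a;O)\mid Z=z\}$. A *subgroup model* is a measurable function $Q$ of $z$ with at most $G\ge2$ values in $\mathbb R^p$, and its risk is $\mathcal L(Q)=Pr(Q(Z),Z)$. For centers $b=(b_1,\dots,b_G)$, let $\pi_b(z)$ be the first index minimizing $r(b_g,z)$, and put
$$
R(b)=P\min_g r(b_g,Z),\qquad R_G=\inf_bR(b)=\inf_Q\mathcal L(Q).
$$
The *regret* of $Q$ is $\mathcal L(Q)-R_G$. It accounts for errors in both the centers and the memberships.

We are given a pilot estimate $\hat r$ of $r$, fitted by any method on separate data. Its error is measured by
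$$
e(z)=\sup_{a\in\mathbb B}\|\nabla\hat r(a,z)-\nabla r(a,z)\|,\qquad
\rho=\min\{t\ge0:\ P[e\,1(e>t)]\le t^2\}.
$$
By Markov's inequality,
$$
\rho\le\|e\|_\infty,\qquad \rho\le\|e\|_k^{k/(k+1)}\quad(k\ge1). \tag{2.1}
$$

*Example 1 (linear regression).* Let $Y=X^\top\alpha(Z)+\epsilon$ with $\mathbb E(\epsilon\mid X,Z)=0$, and take $\ell(a;O)=(X^\top a)^2/2-YX^\top a$. Then $\nabla r(a,z)=\Sigma(z)\{a-\alpha(z)\}$, where $\Sigma(z)=\mathbb E(XX^\top\mid Z=z)$. A pilot is obtained by substituting estimates of $\alpha$ and $\Sigma$. If $\Sigma(z)=I$, then $e=\|\hat\alpha-\alpha\|$ and
$$
2\mathcal L(Q)=P\|\alpha-Q\|^2-P\|\alpha\|^2 .
$$
The target is then exactly that of Jiang et al. (2023).

*Example 2 (binary response).* Take $\ell(a;O)=\log\{(1+\exp(X^\top a))/2\}-YX^\top a$. A pilot is obtained from a fitted conditional law of $(X,Y)$ given $Z$.

*Example 3 (causal $K$-means).* Let $W$ be a vector of pseudo-outcomes with conditional mean $\alpha(Z)$, and take $\ell(a;O)=\|a\|^2/2-a^\top W$. If estimated nuisance functions give $W$ a conditional bias $\beta(Z)$, the risk of every $\mathbb B$-valued model changes by at most $\|\beta\|_1$.

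### 2.2 Penalized optimization

We use two independent samples, both independent of the pilot. The first, $Z_1',\dots,Z_n'$, needs no responses. The second is $O_1,\dots,O_n$, with empirical measure $P_n$. Assume $n\ge16$, and put
$$
J=\lfloor\tfrac12\log_2(n/\log n)\rfloor,\qquad m=2^J,\qquad \lambda=n^{-1/2}\log^{3/2}n .
$$
For an integer $k\ge1$, let
$$
\mathcal C_k=\Big\{\arg\min_{a\in\mathbb B}\sum_{l=1}^k\hat r(a,Z'_{i_l}):\ 1\le i_1,\dots,i_k\le n\Big\}.
$$
In the $K$-means case, these are the averages of $k$ fitted coefficient vectors.

A *candidate* $c=(b,o)$ consists of centers $b\in\mathcal C_m^G$ and offsets $o\in\mathcal O^G$, where $\mathcal O=n^{-1}\mathbb Z\cap[-1,1]$. Its scores are $S_g(z)=\hat r(b_g,z)+o_g$. Its model is $Q_c(z)=b_g$, with $g$ the first index minimizing $S_g(z)$. Define
$$
\Delta_s(c,z)=\operatorname{diam}\{b_g:\ S_g(z)\le\min_hS_h(z)+s\},\qquad
\psi_c=\frac1{J+1}\sum_{j=0}^J2^j\Delta^2_{2^{-j}}(c,\cdot).
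$$
With $\mathcal L_n(Q)=P_n\ell(Q(Z);O)$, the estimator is $\widehat Q=Q_{\hat c}$, where
$$
\hat c\in\arg\min_c\ \{\mathcal L_n(Q_c)+\lambda P_n\psi_c\}. \tag{2.2}
$$
We estimate $R_G$ by $\widehat R$, the value $\mathcal L_n(\widehat Q)$ truncated to $[-2,2]$.

Three features of (2.2) deserve comment. First, the pilot proposes the candidates, while observed losses decide among them. In Example 3, $\mathcal L_n$ corresponds to the bias-corrected criterion of Kim et al. (2026). Second, $\Delta_s$ measures how far a subject's coefficient vector can move when the score differences change by $s$. Penalizing it controls overfitting, even though the family of possible boundaries grows with $p$. Third, the estimator uses neither $\rho$ nor any constant in the conditions below.

## 3. Estimation

Problem (2.2) requires a search over more than polynomially many candidates. A uniformly fast method is not to be expected, since two-means is NP-hard in unrestricted dimension (Aloise et al., 2009). The search can be shortened when $R_{G-1}-R_G\ge\gamma$ for a known $\gamma>0$. Related gap conditions appear in the study of clustering algorithms (Awasthi et al., 2010).

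The procedure builds a tree of centers. It uses the convexity constant $\mu$ of Condition (A1) below and two constants $k_0,\Gamma$. Put $t_j=(1-\mu^2/4)^j$, and let $H$ be the first $j$ with $t_j\le n^{-1/3}$. Form $H$ disjoint blocks of size $\lfloor n/H\rfloor$ from the $Z_i'$, with empirical measures $P^{(0)},\dots,P^{(H-1)}$. For any $b\in\mathbb B^G$, write $Q_b=Q_{(b,0)}$. The root, at level zero, is $b=0$.

Step 1: For a node $b$ at level $j<H$ and each $g$, put
$$
D_g(z)=\hat r(b_g,z)-\min_{h\ne g}\hat r(b_h,z),\qquad v_g(z)=\nabla\hat r(b_g,z).
$$
Let $T_g$ be spanned by $P^{(j)}[v_g1(D_g<-6t_j)]$ and the $\min(k_0,p)$ leading eigenvectors of $P^{(j)}[v_gv_g^\top1(|D_g|\le6t_j)]$.

Step 2: Take a $(\mu^2t_j/8)$-net of $T_g\cap t_j\mathbb B$ with at most $(17/\mu^2)^{k_0+1}$ points. Each choice of net points $u_1,\dots,u_G$ gives a child of $b$, whose $g$th center is the projection of $b_g-u_g$ onto $\mathbb B$.

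Step 3: For a node $b$ with path $b^0,\dots,b^j=b$ from the root, compute
$$
V_n(b)=\sum_{i=1}^jt_i^{-1/2}P_n\|Q_{b^i}-Q_{b^{i-1}}\|^2 .
$$
Retain the nodes with $V_n(b)\le\Gamma$.

Step 4: Let $\widetilde Q$ minimize $\mathcal L_n(Q_b)$ over the retained nodes. Let $\widetilde R$ be the minimum, truncated to $[-2,2]$.

Step 5: Let $\zeta$ be the upper $\kappa/2$ normal quantile, and let $\sigma_n(Q)$ be the sample standard deviation of the losses of $Q$. Define $\mathcal L_n''$ and $\sigma_n''$ in the same way from a third independent sample of size $n$. Report the interval
$$
I=\Big[\min_{b\text{ retained}}\Big\{\mathcal L_n(Q_b)-\frac{\zeta\sigma_n(Q_b)}{\sqrt n}\Big\},\ \ \mathcal L''_n(\widetilde Q)+\frac{\zeta\sigma''_n(\widetilde Q)}{\sqrt n}\Big].
$$

For fixed $G,\mu,k_0$, the tree has bounded branching and depth $O(\log n)$. The work is therefore polynomial in $n$ and $p$, given evaluations of the loss and the pilot.

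## 4. Asymptotic Theory

### 4.1 Regret bounds

Statements are conditional on the pilot unless its construction is specified. We use two conditions.

(A1) For every $z$, the functions $r(\cdot,z)$ and $\hat r(\cdot,z)$ have $1$-Lipschitz gradients on $\mathbb R^p$. On $\mathbb B$, they are $\mu$-strongly convex, with $0<\mu\le1$, and their gradients have norm at most $2$. The infimum $R_G$ is attained in $\mathbb B^G$.

(A2) For some $\sigma\ge1$, all $a,a'\in\mathbb B$, all $z$ and all integers $k\ge2$,
$$
\mathbb E\{|\ell(a;O)-\ell(a';O)|^k\mid Z=z\}\le k!\,\sigma^k\|a-a'\|^k .
$$

The numerical constants in (A1) only fix the scale. In Example 1, (A1) holds if $\mu I\preceq\Sigma(z)\preceq I$ and $\|\alpha(z)\|\le\mu$, and the estimates obey the same bounds. In Example 3, it holds with $\mu=1$ if $\alpha$ and $\hat\alpha$ take values in $\mathbb B$. Strong convexity is required only on a ball so as to admit Example 2. Condition (A2) holds when the response and the one-dimensional projections of $X$, or of $W$, are uniformly sub-Gaussian given $Z$.

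**Theorem 1.** *Suppose (A1) holds. Let $b\in\mathbb B^G$, $\eta=R(b)-R_G$ and $d_{gh}=\|b_g-b_h\|$. For all $g\ne h$ and $s\ge0$,*
$$
d_{gh}^2\,P\{\pi_b(Z)=g,\ r(b_h,Z)\le r(b_g,Z)+s\}\le64\mu^{-2}\big(s+d_{gh}\sqrt\eta\big).
$$

At an optimum with distinct centers, this is a margin condition with exponent one. The weight $d_{gh}^2$ keeps the inequality uniform as centers merge, in which case confusing their groups also costs little. Our main result follows.

**Theorem 2.** *Suppose (A1) and (A2) hold. There is a constant $C$, bounded by a polynomial in $G$, $1/\mu$ and $\sigma$, such that*
$$
\mathbb E\{\mathcal L(\widehat Q)-R_G\}+\mathbb E|\widehat R-R_G|\le C\Big(\rho^2+\frac{\log^{3/2}n}{\sqrt n}\Big).
$$

Thus a pilot with $\rho\le n^{-1/4}$ gives, up to a logarithm, the rate of $K$-means with directly observed vectors. By (2.1), a uniform pilot error $\delta$ contributes $\delta^2$, and a root mean squared error $\delta$ contributes $\delta^{4/3}$. These are the exponents that Audibert and Tsybakov (2007) obtain in classification by assuming a margin exponent of one.

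Clustering the pilot directly cannot achieve this. In Example 1 with $X=1$, let $Z$ have three equally likely levels, with $\alpha=(-1,t,1)$ and $\hat\alpha=(-1,-t,1)$. Then $\rho\le t$. Even if the law of $Z$ is known, two-means applied to $\hat\alpha$ joins the first two levels. Its regret is at least $\{(1+t)^2-(1-t)^2\}/12=t/3$.

### 4.2 Minimax optimality

We treat the pilot as given information, following Balakrishnan et al. (2023). Consider Example 1 with $G=2$, $p=1$, $X=1$, $|Y|=2$, $|\alpha|,|\hat\alpha|\le1$, and $Z$ the indicator vector of a categorical variable. Conditions (A1) and (A2) hold with $\mu=1$ and $\sigma=3$. Let $\mathcal P(t)$ contain the pairs of a law and a pilot for which $R_1-R_2\ge1/10$, $e\le t$ and $P(e>0)\le t$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $n$ and $0<t\le1/4$, every procedure based on the pilot and $n$ observations satisfies*
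$$
\sup_{\mathcal P(t)}\mathbb E\{\mathcal L(\widehat Q)-R_2\}\ge c_0(t^2+n^{-1/2}),\qquad
\sup_{\mathcal P(t)}\mathbb E|\widehat R-R_2|\ge c_0(t^2+n^{-1/2}).
$$

On $\mathcal P(t)$, every upper bound in (2.1) is at most $t$. The exponent $2k/(k+1)$ for an $L_k$ pilot error is therefore sharp for every $k$. The same constructions settle the bilinear model.

**Corollary 1.** *In Example 1, suppose $\Sigma(z)=I$ and (A2) holds. Let $Z$ have any law on a known set $\mathcal Z\subset\mathbb R^q$. Let $\alpha(z)=\Theta_0z$, where $\Theta_0$ has at most $d_0$ nonzero entries and $\sup_{z\in\mathcal Z}\|\Theta_0z\|\le1$. Some estimator based on $3n$ observations has expected regret at most*
$$
C\Big[\frac{\log^{3/2}n}{\sqrt n}+\Big\{\frac{d_0\log(npq)}n\Big\}^{2/3}\Big].
$$
*If $G=2$, $p=1$, $\sigma=3$, $\mathcal Z$ is the standard basis and $4\le d_0\le\min(n,q)$, the worst-case expected regret of every estimator is at least a constant times $n^{-1/2}+(d_0/n)^{2/3}$.*

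The exponent $2/3$ is caused by rare categories of $Z$. Suppose instead that $Z$ is sub-Gaussian and that $\widehat\Theta$ has Frobenius error $\delta\le1/3$. Projecting $\widehat\Theta Z$ onto $\mathbb B$ gives $\|e\|_k\le C\sqrt k\,\delta$. Taking $k=\log(1/\delta)$ in (2.1) bounds the regret by $C\{\lambda+\delta^2\log(1/\delta)\}$.

### 4.3 Exact rate and inference

The procedure of Section 3 uses two further conditions.

(B1) $R_{G-1}-R_G\ge\gamma>0$.

(B2) Every $\mathbb B$-valued subgroup model $Q$ with regret at most $\gamma/2$ has $\operatorname{Var}\{\ell(Q(Z);O)\}\ge v_0>0$.

Condition (B1) says that the last group is useful. It allows overlapping groups and a continuum of optimal models. For $K$-means, it holds for some $\gamma$ whenever $\alpha(Z)$ has at least $G$ support points. Condition (B2) is used only for the normal approximation.

**Theorem 4.** *Suppose (A1), (A2) and (B1) hold. There are $k_0,\Gamma$ depending only on $(G,\mu,\gamma)$, and $C$ depending only on $(G,\mu,\gamma,\sigma)$, such that for $n\ge C$,*
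$$
\mathbb E\{\mathcal L(\widetilde Q)-R_G\}+\mathbb E|\widetilde R-R_G|\le C(\rho^2+n^{-1/2}).
$$
*Along any sequence of laws, dimensions and pilots satisfying these conditions and (B2) with fixed constants, and with $\rho=o(n^{-1/4})$,*
$$
\liminf_{n\to\infty}\Pr(R_G\in I)\ge1-\kappa,\qquad \operatorname{length}(I)=O_p(n^{-1/2}).
$$

Theorems 3 and 4 match up to constants. Theorem 3 also shows that uniform root-$n$ estimation of $R_G$ is impossible when $n^{1/4}\rho\to\infty$, so the exponent in the requirement on the pilot is sharp.

## 5. Discussion

Subgroup regression resembles treatment assignment, because both partition subjects by comparing unknown conditional risks. The difference is that the subgroup coefficients are optimized together with the partition. This keeps the boundaries away from concentrations of subjects, and makes the cost of a pilot second order in every dimension.

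The results have limits. The coefficients must be bounded and the conditional risks well conditioned. When the law of $X$ given $Z$ is unknown, the error in estimating it contributes to $\rho$. We do not know whether the logarithm in Theorem 2 is necessary without (B1). Finally, the polynomial in Section 3 has a large degree. Both procedures establish what is statistically attainable, and we make no claim about their numerical performance.

## Appendix: Proofs

The constant $C$ may change between occurrences and has the dependence stated in the relevant theorem. From $e\le4$ and the definition of $\rho$,
$$
\rho\le2,\qquad P(e>\rho)\le\rho,\qquad Pe^2\le5\rho^2 .
$$

We use Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10). If $P|f|^k\le k!\,vB^{k-2}/2$ for all $k\ge2$, then $|(P_n-P)f|\le\sqrt{2vx/n}+Bx/n$ with probability at least $1-2\exp(-x)$. By (A2), any fixed $\mathbb B$-valued functions $Q,Q'$ therefore satisfy, with that probability,
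$$
|(\mathcal L_n-\mathcal L)(Q)-(\mathcal L_n-\mathcal L)(Q')|\le C\big(\|Q-Q'\|_2\sqrt{x/n}+x/n\big). \tag{A.1}
$$

### A.1 Proof of Theorem 1

Let $A$ be the event in the theorem, $w=P(A)$ and $d=d_{gh}$. Put $F(y)=P[r(y,Z)1(\pi_b=h)]$. Replacing $b_h$ by $y$, with memberships fixed, cannot lower the risk below $R_G$. Hence $F(y)\ge F(b_h)-\eta$ for all $y\in\mathbb R^p$. Smoothness gives $F(b_h+u)+F(b_h-u)\le2F(b_h)+\|u\|^2$, so
$$
F(b_h+u)\le F(b_h)+\eta+\|u\|^2 .
$$
Take $u=\theta(b_g-b_h)$ with $\theta=\mu w/8$. On $A$, strong convexity gives
$$
r(b_h+u,Z)\le r(b_g,Z)+s-\mu\theta d^2/4 .
$$
Assign both $A$ and group $h$ to $b_h+u$. The resulting model has risk at least $R(b)-\eta$, and therefore
$$
-\eta\le\eta+\theta^2d^2+w(s-\mu\theta d^2/4).
$$
Thus $\mu^2w^2d^2/64\le ws+2\eta$. For $x=wd^2$, this implies $x^2\le64\mu^{-2}(sx+2\eta d^2)$. Consequently $x\le64\mu^{-2}s+\mu^{-1}d\sqrt{128\eta}$. ∎

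### A.2 Proof of Theorem 2

Write $M(c)=P\psi_c$ and $M_n(c)=P_n\psi_c$. Lemmas 1 and 2 produce a candidate with small regret and bounded $M$. Lemma 3 controls the complexity of all candidates.

Fix an optimum $a\in\mathbb B^G$ and put $p_g=P(\pi_a=g)$. When $p_g>0$, the center $a_g$ minimizes $F_g(y)=\mathbb E\{r(y,Z)\mid\pi_a=g\}$ over $\mathbb R^p$. Hence $\nabla F_g(a_g)=0$, and for every $b$,
$$
R(b)-R_G\le\tfrac12\sum_gp_g\|b_g-a_g\|^2. \tag{A.2}
$$

**Lemma 1.** *(i) Every point of $\mathcal C_m$ is within $2/(\mu\sqrt k)$ of $\mathcal C_k$. (ii) The quantity $\eta_*=\min_{b\in\mathcal C_m^G}R(b)-R_G$ satisfies $\mathbb E\eta_*\le C(\rho^2+1/m)$.*

*Proof.* Let $f_1,f_2$ be $\mu$-strongly convex on $\mathbb B$, with minimizers $y_1,y_2$ there. The optimality conditions give $\mu\|y_2-y_1\|^2\le\langle\nabla f_1(y_2)-\nabla f_2(y_2),y_2-y_1\rangle$, and hence
$$
\mu\|y_1-y_2\|\le\|\nabla f_1(y_2)-\nabla f_2(y_2)\|. \tag{A.3}
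$$

For (i), let $f_2$ be an average of $m$ pilot losses, and let $f_1$ average $k$ of these drawn with replacement. The right side of (A.3) has mean square at most $4/k$, so some draw has the required property.

For (ii), suppose $p_g>0$, and let $N_g$ count the $Z_i'$ with $\pi_a(Z_i')=g$. If $N_g\ge1$, draw $m$ of them with replacement, and let $b_g\in\mathcal C_m$ minimize their average pilot loss. Otherwise choose any $b_g\in\mathcal C_m$. Apply (A.3) with $f_2=F_g$, and separate the mean from the two sampling errors. This gives
$$
\mu^2\,\mathbb E(\|b_g-a_g\|^2\mid N_g)\le\mathbb E(e^2\mid\pi_a=g)+\frac8{N_g+1}+\frac4m ,
$$
which also holds when $N_g=0$. Since $\mathbb E(N_g+1)^{-1}\le1/(np_g)$, the claim follows from (A.2). ∎

**Lemma 2.** *Let $b\in\mathbb B^G$ and $\eta=R(b)-R_G$. There is $o\in\mathcal O^G$ such that $c=(b,o)$ satisfies*
$$
\mathcal L(Q_c)-R_G\le C(\eta+\rho^2+1/n),\qquad M(c)\le C .
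$$
*The first bound also holds for $o=0$.*

*Proof.* We may assume that some $b_g\neq0$. Put $\tau=\min(1,\sqrt\eta+\rho+n^{-1/2})$. Since $\eta\le4$, both $\sqrt\eta$ and $\rho$ are at most $2\tau$.

Choose an orthonormal basis of the span of the centers, whose dimension is $D\le G$. In this basis, let $\xi$ be uniform on $[-D^{-1/2},D^{-1/2}]^D$. Then $\|\xi\|\le1$. For a unit vector $u$ in the span, $\langle u,\xi\rangle$ has density at most $G$, because one coordinate of $u$ has magnitude at least $D^{-1/2}$. Let $o_g$ be a nearest point of $\mathcal O$ to $\tau\langle\xi,b_g\rangle$.

If $f=\pi_b(z)$ and $S_i(z)\le\min_hS_h(z)+s$, then
$$
r(b_i,z)-r(b_f,z)\le s+1/n+\{e(z)+\tau\}d_{fi}. \tag{A.4}
$$

For the regret, take $s=0$ and let $i$ be the selected index. The expectation of the left side of (A.4) is $\mathcal L(Q_c)-R(b)$. The set $\{e>\rho\}$ contributes at most $1/n+2\rho^2+2\tau\rho$. On its complement, pairs with $\tau d_{fi}\le1/n$ contribute at most $4/n$. For any other pair, the left side is at most $4\tau d_{fi}$. By Theorem 1, this happens with probability at most $C\tau/d_{fi}$. The total is at most $C\tau^2$ for every value of $\xi$, including zero.

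For the penalty, fix $s\ge1/n$ and a pair $g,h$ with $d=d_{gh}>0$. Let $E_{gh}$ be the event that both scores are within $s$ of the minimum. One index $i\in\{g,h\}$ satisfies $d_{fi}\ge d/2$. By (A.4), $E_{gh}$ therefore forces $Z$ into
$$
B=\{e>\rho\}\cup\bigcup_{f,i:\ d_{fi}\ge d/2}\{\pi_b=f,\ r(b_i,Z)\le r(b_f,Z)+2s+3\tau d_{fi}\}.
$$
This set does not depend on $\xi$, and Theorem 1 gives $P(B)\le C(s+\tau d)/d^2$.

For fixed $z$, the event $E_{gh}$ also confines $\tau\langle\xi,b_g-b_h\rangle$ to an interval of length $4s$. Hence
$$
d^2\,\mathbb E_\xi P(E_{gh})\le C(s+\tau d)\min\{1,4Gs/(\tau d)\}\le Cs .
$$
Since $\Delta_s^2\le\sum_{g,h}d_{gh}^21(E_{gh})$, we obtain $\mathbb E_\xi M(c)\le C$. Some value of $\xi$ therefore has $M(c)\le C$. ∎

**Lemma 3.** *Condition on the $Z_i'$. For $0\le j\le J$, there is a family $\mathcal F_j$ of $\mathbb B$-valued functions with $\log|\mathcal F_j|\le C2^j\log n$, such that every candidate $c$ has some $Q_j\in\mathcal F_j$ with*
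$$
\|Q_j-Q_c\|_2^2\le C\{P\Delta^2_{2^{-j}}(c,\cdot)+2^{-j}\}.
$$

*Proof.* Put $s=2^{-j}$ and $k=\lceil8/(\mu^2s)\rceil$. By Lemma 1, each center $b_g$ has a point $b_g'\in\mathcal C_k$ with $\|b_g-b_g'\|^2\le s/2$. For $v(z)=\nabla\hat r(b_g',z)$, smoothness gives
$$
|\hat r(b_g,z)-\hat r(b_g',z)-\langle v(z),b_g-b_g'\rangle|\le s/4 . \tag{A.5}
$$

We next approximate the linear term. The set
$$
K=\{y\in\mathbb R^p:\ P\exp(\langle y,v(Z)\rangle^2/16)\le3\}
$$
is symmetric and convex. Since $\|v\|\le2$, the expectation defining $K$ has standard Gaussian mean at most $\sqrt2$. Thus $K$ has Gaussian measure at least $1/2$. By symmetry and Jensen's inequality, $y+K$ has Gaussian measure at least $\exp(-\|y\|^2/2)/2$.

Put $\varepsilon=s/(32\sqrt{\log n})$. Choose a maximal $U\subset\sqrt s\,\mathbb B$ for which the sets $u/\varepsilon+K$, $u\in U$, are disjoint. Then
$$
|U|\le2\exp\{s/(2\varepsilon^2)\}=2\exp(512s^{-1}\log n).
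$$
By maximality, some $u_g\in U$ satisfies $b_g-b_g'-u_g\in2\varepsilon K$. Markov's inequality gives
$$
P\{|\langle v(Z),b_g-b_g'-u_g\rangle|>s/4\}\le3/n . \tag{A.6}
$$

Define $S_g'=\hat r(b_g',\cdot)+\langle\nabla\hat r(b_g',\cdot),u_g\rangle+o_g$. Let $Q_j$ take the value $b_g'$ at the first index minimizing $S_g'$. The set $U$ depends on the candidate only through $b_g'$. Thus $Q_j$ is determined by $(b_g',u_g,o_g)_{g\le G}$, which gives the cardinality bound.

By (A.5) and (A.6), $\max_g|S_g'-S_g|\le s/2$ outside a set of probability $3G/n$. Where this holds, the index selected by $S'$ has an original score within $s$ of the minimum, so $\|Q_j-Q_c\|\le\Delta_s+\sqrt s$. Elsewhere the distance is at most $2$. ∎

We now prove the theorem. Put $\mathcal F_{-1}=\{0\}$, and let $\mathcal F_{J+1}$ contain all candidate models. The logarithm of the number of candidates is at most $Cm\log n$. For $0\le j\le J+1$, apply (A.1) to every pair in $\mathcal F_{j-1}\times\mathcal F_j$, with $x=C2^j\log n$. All these inequalities hold with probability at least $1-1/n$.

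For a candidate $c$, put $\nu_j=2^jP\Delta_{2^{-j}}^2(c,\cdot)$. Sum the inequalities along $0,Q_0,\dots,Q_J,Q_c$. Lemma 3 and the Cauchy–Schwarz inequality give
$$
\begin{aligned}
|(\mathcal L_n-\mathcal L)(Q_c)|
&\le C\sqrt{\frac{\log n}n}\sum_{j=0}^J\sqrt{1+\nu_j}+\frac{Cm\log n}n\\
&\le C\lambda\sqrt{1+M(c)}\ \le\ \lambda\{M(c)/8+C\}.
\end{aligned} \tag{A.7}
$$
Next, $0\le\psi_c\le8m$ and $m^2\log n\le n$. Bernstein's inequality with $x=Cm\log n$ shows that, with probability at least $1-1/n$,
$$
|M_n(c)-M(c)|\le M(c)/2+C\quad\text{for all }c. \tag{A.8}
$$

Apply Lemma 2 to centers attaining $\eta_*$, and compare the resulting candidate with $\hat c$ in (2.2). By (A.7) and (A.8),
$$
\mathcal L(\widehat Q)-R_G+\tfrac38\lambda M(\hat c)\le C(\eta_*+\rho^2+\lambda).
$$
The regret and $M(\hat c)$ are nonnegative. Hence (A.7) gives a bound of the same order for $|\widehat R-R_G|$. On the exceptional event, both errors are at most $4$. Take expectations and use Lemma 1 and $1/m\le2\lambda$. ∎

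### A.3 Proofs of Theorem 3 and Corollary 1

The constructions adapt those of Bartlett et al. (1998) for quantization and Audibert and Tsybakov (2007) for classification. By Pinsker's inequality, a test between laws with Kullback–Leibler divergence at most $1$ has total error probability at least $1/4$. It suffices to prove the two terms of each lower bound separately.

*The term $n^{-1/2}$.* Take three levels with $\alpha=\hat\alpha=(-1,0,1)$, and put $\varepsilon=1/(20\sqrt n)$. Compare the level probabilities $(1/3-\varepsilon,1/3,1/3+\varepsilon)$ with their reversal.

A two-valued model must join two levels. Joining the middle level to an outer level of mass $x$ gives a least squared error of $x/(3x+1)$. Joining the outer levels gives at least $1/2$. The two laws favor opposite outer levels, and the wrong choice has regret at least $\varepsilon/9$. The sample laws have divergence at most $1$, which proves the regret bound.

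For probabilities $(x,1-2x,x)$, direct calculation gives $2R_2=-x/(1-x)$. Comparing $x=1/3$ with $x=1/3+\varepsilon$ proves the estimation bound.

*The term $t^2$.* Put $w=t/4$, and take an integer $N\ge nt^3$. Two common levels have $\alpha=\hat\alpha=\pm1$ and probability $(1-w)/2$ each. There are also $N$ pairs of rare levels, each level having probability $w/(2N)$. On pair $i$, set $\alpha=(\omega_it,-\omega_it)$ with $\omega_i\in\{-1,1\}$, and set $\hat\alpha=0$. Write $h=P|\alpha|=1-w+wt$.

Suppose $Q$ separates the common levels. Code its groups by $S=\pm1$, agreeing with $\alpha$ on those levels. Let $\nu=P(S\alpha<0)\le w$. Then $P\alpha=0$, $P(\alpha S)=h-2t\nu$ and $|PS|\le2\nu$. Optimizing the two centers gives
$$
-2\mathcal L(Q)\le\frac{\{P(\alpha S)\}^2}{1-(PS)^2}\le(h-2t\nu)^2+8\nu^2\le h^2-t\nu .
$$
If $Q$ joins the common levels, then $-2\mathcal L(Q)\le wt^2\le h^2-tw$. Since $Q=h\operatorname{sign}(\alpha)$ attains $h^2$, we have $-2R_2=h^2$. These laws belong to $\mathcal P(t)$.

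Set $\hat\omega_i=1$ if $\widehat Q$ joins the first level of pair $i$ to the common level $+1$, and $\hat\omega_i=-1$ otherwise. In both cases above,
$$
\mathcal L(\widehat Q)-R_2\ge\frac{tw}{4N}\sum_{i=1}^N1(\hat\omega_i\ne\omega_i).
$$
Changing one sign gives a divergence of at most $nwt^2/N\le1$. Under uniformly random signs, each error probability is therefore at least $1/8$. This proves the regret bound.

For estimation, compare this mixture with the law that has $\alpha=0$ on every rare level. Under the latter,
$$
-2R_2\le\frac{(1-w)^2}{1-w^2}\le(1-w)^2+2w^2,
$$
whereas $h^2\ge(1-w)^2+6w^2$. The pilots agree, and the sample laws agree on the event that no rare pair is sampled twice. The probability of that event tends to one as $N\to\infty$. The two values of $R_2$ differ by at least $t^2/8$, which completes the proof of Theorem 3. ∎

For the lower bound in Corollary 1, use the same constructions with $N=\lfloor d_0/2\rfloor-1$ and $t=(N/n)^{1/3}/4$. Tripling the sample size changes only constants.

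For the upper bound, cover the parameter class to precision $1/n$ in the seminorm $\sup_{z\in\mathcal Z}\|\Theta z\|$. A volume bound on each support gives a net $\mathcal N$ inside the class with $|\mathcal N|\le(3npq)^{d_0}$. Let $\widehat\Theta$ minimize the empirical loss over $\mathcal N$, using $n$ observations.

The excess risk of $\Theta$ over $\Theta_0$ is $\delta_\Theta^2/2$, where $\delta_\Theta=\|(\Theta-\Theta_0)Z\|_2$. By (A.1), with probability at least $1-2\exp(-x)$, its empirical version differs from this by at most $\delta_\Theta^2/4+C(\log|\mathcal N|+x)/n$, throughout $\mathcal N$. Hence $\mathbb E\delta_{\widehat\Theta}^2\le Cd_0\log(npq)/n$. Now apply Theorem 2, (2.1) with $k=2$, and Jensen's inequality. ∎

### A.4 Proof of Theorem 4

Keep $a,p_g,F_g$ from Section A.2. Put $1_g=1(\pi_a=g)$ and $Q^*=a_{\pi_a}$. Define $D_g^*$ as $D_g$, with $(r,a)$ in place of $(\hat r,b)$.

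Assigning all of group $g$ to $a_h$ gives $\gamma\le p_g\|a_g-a_h\|^2/2$. Thus $p_g\ge\gamma/2$ and $\|a_g-a_h\|^2\ge2\gamma$. By Theorem 1,
$$
P(|D_g^*|\le s)\le Cs\qquad(s\ge0). \tag{A.9}
$$

*A path toward the optimum.* Call a node $b$ at level $j$ good if $\max_g\|b_g-a_g\|\le t_j$. The root is good. Suppose $b$ is good, is determined by the blocks before $j<H$, and has $t=t_j\ge C_0\rho$, where $C_0\ge2$ will be chosen below.

On $\{e\le\rho\}$, we have $|D_g-D_g^*|\le6t$. With $U=\{|D_g|\le6t\}$, it follows that
$$
1_g=1(D_g<-6t)+1_g1_U\quad\text{on }\{e\le\rho\}. \tag{A.10}
$$
By (A.9), it also follows that
$$
P(U)\le Ct,\qquad \|Q_b-Q^*\|_2^2\le Ct. \tag{A.11}
$$
These two bounds require only that $b$ be good and $t\ge\rho$.

An average of $n'$ independent copies of a vector of norm at most $2$ deviates from its mean by more than $u$ with probability at most $2\exp(-n'u^2/32)$ (Pinelis, 1994). Fix $\delta\in(0,1)$. Since $t>n^{-1/3}$ and $H=O(\log n)$, with conditional probability $1-O(n^{-2})$ the $P^{(j)}$-averages of $v_g1_g$, $1_U$ and $1(e>\rho)$ are within $\delta t$ of their means, for every $g$.

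The matrix in Step 1 has trace at most $4P^{(j)}(U)$. For a unit vector $y$ orthogonal to $T_g$, the Cauchy–Schwarz inequality therefore gives
$$
|P^{(j)}[\langle y,v_g\rangle1_g1_U]|\le2P^{(j)}(U)/\sqrt{k_0}.
$$
Also, $\|p_g\nabla F_g(b_g)-P(v_g1_g)\|\le Pe\le3\rho$. Combining these facts with (A.10) yields
$$
\operatorname{dist}\{\nabla F_g(b_g),T_g\}\le C\big(\rho+\delta t+t/\sqrt{k_0}\big),
$$
where this $C$ depends only on $(G,\mu,\gamma)$. Choose $\delta$ small and $k_0,C_0$ large enough that the right side is at most $\mu^2t/8$.

The vector $u^*=\mu\nabla F_g(b_g)$ has norm at most $t$, so some net point in Step 2 is within $\mu^2t/4$ of it. Strong convexity and smoothness give
$$
\|b_g-u^*-a_g\|\le\sqrt{1-\mu^2}\,t\le(1-\mu^2/2)t .
$$
Projection onto $\mathbb B$ does not increase the distance to $a_g$. Thus $b$ has a good child.

Repeat until $t_j<C_0\rho$ or $j=H$. With probability $1-O(1/n)$, this produces a path of good nodes ending at a node $b^*$ that depends only on the $Z_i'$. By (A.2) and Lemma 2,
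$$
\mathcal L(Q_{b^*})-R_G\le C(\rho^2+n^{-2/3}). \tag{A.12}
$$
Define $V(b)$ as $V_n(b)$ with $P$ in place of $P_n$. Every node after the root on this path has $t_j\ge3C_0\rho/4\ge\rho$. Hence (A.11) gives $V(b^*)\le C\sum_{i\ge1}t_i^{1/2}$. Choose $\Gamma$ to exceed this bound by $1$.

*Selection.* Condition on the tree. It has at most $\exp(Ci)$ nodes at level $i$, and at most $n^C$ in all. Each $V_n(b)$ averages variables bounded by $Cn^{1/6}$. Hoeffding's inequality gives $\max_b|V_n(b)-V(b)|\le1$ with probability $1-O(1/n)$. On this event, $b^*$ is retained and every retained node has $V(b)\le\Gamma+1$.

Apply (A.1) to each edge entering level $i$, with $x_i=Ci+x$. For any $u\ge0$, we have $u\sqrt{x_i}\le t_i^{-1/2}u^2+t_i^{1/2}x_i$. Summing along paths shows that, with probability at least $1-\exp(-x)$,
$$
|(\mathcal L_n-\mathcal L)(Q_b)|\le Cn^{-1/2}\{V(b)+1+x\}\quad\text{for all nodes }b.
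$$
Consequently,
$$
\mathbb E\max_{b:\,V(b)\le\Gamma+1}|(\mathcal L_n-\mathcal L)(Q_b)|\le Cn^{-1/2}. \tag{A.13}
$$
The first assertion follows from (A.12), (A.13) and the definition of $\widetilde Q$. The exceptional events contribute $O(1/n)$.

*The interval.* By (A2), the losses have uniformly bounded fourth moments. With probability tending to one, (B2) applies to both $Q_{b^*}$ and $\widetilde Q$. The former is independent of the second sample, and the latter of the third. Their studentized mean losses on those samples are therefore asymptotically standard normal, by Lyapunov's theorem and consistency of the sample variances.

With probability tending to one, the lower endpoint is at most $\mathcal L_n(Q_{b^*})-\zeta\sigma_n(Q_{b^*})/\sqrt n$. By (A.12), $\mathcal L(Q_{b^*})=R_G+o(n^{-1/2})$. Thus the lower endpoint exceeds $R_G$ with probability at most $\kappa/2+o(1)$. Since $\mathcal L(\widetilde Q)\ge R_G$, the upper endpoint falls below $R_G$ with probability at most $\kappa/2+o(1)$.

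For the length, (A2) and a union bound show that all observed losses at all nodes are at most $C\log n$ in magnitude, with probability tending to one. Hoeffding's inequality for their truncated squares gives $\max_b\sigma_n(Q_b)=O_p(1)$. By (A.13), the lower endpoint is at least $R_G-O_p(n^{-1/2})$. By the regret bound, the upper endpoint is at most $R_G+O_p(n^{-1/2})$. ∎
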